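# Ranking on bounded-degree graphs: how much a known but non-smooth preference model can cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(\epsilon,\delta)$-PAC ranking of $N$ objects with qualities in $[0,1]$. Each edge of a given graph is compared $W$ times, and preference probabilities are a known bi-Lipschitz function $F$ of quality differences. Christoforou et al. showed that $W=O(\epsilon^{-2}\log\frac N\delta)$ suffices on certain graphs of bounded diameter. We show how far this guarantee can be extended.

For each Hölder exponent $r\ge1$ and each degree bound, we construct one $F$ of smoothness $r$, arbitrarily close to the Bradley–Terry–Luce model. For this $F$, an explicit flow quantity gives the least possible $W$ up to logarithmic factors, on every graph obeying the degree bound where that quantity exceeds a polylogarithmic threshold. For fixed $\epsilon,\delta$, the $k$-dimensional grid ($k\ge2$) then needs $W=\Theta(N^{2/(kr)}/\log N)$, although its effective resistance is bounded for $k\ge3$.

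We also treat arbitrary $F$. Apart from the behavior of $F$ at the ends of its range, $W=N^{o(1)}$ suffices on all graphs of bounded resistance, for all fixed $\epsilon,\delta$, exactly when $F$ is infinitely differentiable. Polylogarithmic $W$ suffices exactly when $F$ is of Gevrey class. For small fixed $\epsilon$, the Thurstone model with uniform noise needs $W=N^{1/2-o(1)}$ on some of these graphs.

## 1 Introduction

When only some pairs of objects can be compared, two distant objects must be ordered through intermediate ones. Parallel routes reduce the random error, and effective resistance measures this reduction. They need not reduce a systematic error, which can accumulate along every route.

Christoforou, Nordio, Tarable and Leonardi [1] obtain an order-optimal least-squares (LS) ranking algorithm for a very general preference model, under conditions that keep routes short. It is natural to expect that a better analysis, or a better algorithm, would replace those conditions with bounded resistance. We prove that no algorithm can do so in the generality of [1], and we quantify the loss.

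### 1.1 System model

Object $i$ has an unknown quality $q_i\in[0,1]$. A connected graph $\mathcal G$ on the $N$ objects is given, and each edge receives $W$ independent answers. An answer on edge $(i,j)$ favors $i$ with probability $F(q_i-q_j)$.

We call $F$ a *link* if $F(-x)=1-F(x)$ and if, on a neighborhood of $[-1,1]$, it is increasing, bi-Lipschitz and takes values in $(0,1)$. The Bradley–Terry–Luce (BTL) and Gaussian Thurstone links are real-analytic. We use two weaker notions of regularity:

- A link has *smoothness* $r\ge1$ if, near $[-1,1]$, its derivative of order $\lceil r\rceil-1$ is Hölder with exponent $r+1-\lceil r\rceil$. Every link has smoothness 1.
- A function $u$ is *Gevrey* on an interval if $|u^{(j)}|\le A^{j+1}(j!)^s$ there, for some $A,s$ and all $j$.

An algorithm is $(\epsilon,\delta)$-PAC if, for every quality vector, with probability at least $1-\delta$ it places $i$ before $j$ for all pairs with $q_i>q_j+\epsilon$. Let $W^*(\mathcal G,F)$ be the least $W$ for which such an algorithm exists. The algorithm knows $\mathcal G$ and $F$ exactly, and its running time is unrestricted. Throughout, $\epsilon\le1/16$, $\delta\le1/4$ and $N\ge16$.

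### 1.2 Paper contribution and related work

Proposition 4.2 of [1] shows that LS is PAC with $W=O(\epsilon^{-2}\log\frac N\delta)$ when $\mathcal G$ has $O(N)$ edges and the LS operator is bounded in the $\infty$-norm. The second condition forces bounded diameter. It therefore excludes every growing family of bounded degree, including the random regular graphs simulated in [1].

Our results are expressed through the quantity

$$
\Gamma_r(\mathcal G)=\max_{s\ne t}\ \min_f\left\{\Big(\frac{\|f\|_2}{\epsilon}\Big)^2+\Big(\frac{\|f\|_1}{\epsilon}\Big)^{2/r}\right\},\tag{1}
$$

where $f$ ranges over unit flows from $s$ to $t$. The minimum of $\|f\|_2^2$ alone is the effective resistance, and the minimum of $\|f\|_1$ alone is the distance. For each $r$ and each degree bound, we construct a link of smoothness $r$ such that

$$
c\,\frac{\Gamma_r(\mathcal G)}{\log N}\le W^*(\mathcal G,F)\le C\,\Gamma_r(\mathcal G)\log\frac N\delta
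$$

on every graph that obeys the degree bound and has $\Gamma_r\ge C\epsilon^{-2}\log^2N(\log\log N)^4$. For fixed $\epsilon,\delta$, the lower bound is attained up to a constant on grids of dimension at least two. We also show that bounded-degree expanders achieve the guarantee of [1] for every link. Finally, we characterize, up to endpoint behavior, the links for which bounded resistance guarantees subpolynomial or polylogarithmic $W$.

On a fixed graph, Shah et al. [2] bound the minimax error through the Laplacian spectrum for strongly log-concave links. For BTL, Hendrickx et al. [3], [4] identify resistance as the governing quantity when $W$ is large. Chen [5] and Han, Luo and Xu [6] prove entrywise resistance bounds for maximum likelihood, with additional remainder terms. Yang and Ma [7] give entrywise bounds in terms of algebraic connectivity. The $\ell_1$ norm of the electrical flow already appears in the remainders of [3], [5], as a bound for particular estimators. To our knowledge, no earlier lower bound shows such a term to be unavoidable for a known link, or detects the link's order of smoothness.

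Polynomial debiasing and moment-matching priors come from the estimation of non-smooth functionals [8]–[11]. Aiyer and Shao [12] use both for a heterogeneous BTL population. In those problems the unknown parameters can be drawn independently. On a graph, the differences must sum to zero around every cycle, and our main construction handles all these constraints at once. It uses the moment property of dithered quantizers [13]. Section 4 uses Le Cam's method of convex hulls [14].

Section 2 gives the lower bound, and Section 3 the matching algorithms and examples. Section 4 treats arbitrary links, and Section 5 concludes. Proofs are in the appendices.

### 1.3 Notation

Edges are oriented arbitrarily, and $\nabla\psi(u,v)=\psi_u-\psi_v$. A unit flow from $s$ to $t$ is an edge vector $f$ with $\langle f,\nabla\psi\rangle=\psi_s-\psi_t$ for all $\psi$. A graph is *$(R,L)$-routable* if every pair of nodes has a unit flow with $\|f\|_2^2\le R$ and $\|f\|_1\le L$. A family has *bounded resistance* if all its pairwise effective resistances are bounded by one constant.

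We write $D$ for the diameter, $g=F^{-1}$, and $\mathrm{TV}$ for total variation distance. Positive constants $c,C$ may change from line to line. They may depend on the link and on parameters declared fixed.

## 2 A lower bound for bounded-degree graphs

Fix $r\ge1$, an integer $\Delta\ge2$ and a real-analytic link $F_0$. Let $\beta$ be an odd $C^\infty$ function supported in $(-\frac12,\frac12)$, with $|\beta(x)|\le|x|$ everywhere and $\beta(x)=x$ for $|x|\le\frac14$. For integers $\ell\ge1$ put

$$
\tau=\frac1{8\Delta},\qquad t_\ell=\tau\Big(1+\frac1{2\Delta\ell}\Big),\qquad w_\ell=\frac{\tau}{10\Delta\ell^2},\qquad\lambda_\ell=2^{-\ell}.
$$

For an amplitude $0<a\le1/(2\|\beta'\|_\infty)$, define

$$
\omega(x)=a\sum_{\ell\ge1}\ \sum_{1\le|i|\le\Delta}\ \sum_{|j|\le w_\ell/\lambda_\ell-1}\lambda_\ell^r\,\beta\Big(\frac{x-it_\ell}{\lambda_\ell}-j\Big),
$$

where $i,j$ are integers. Define $F$ by

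$$
F\big(x+\omega(x)\big)=F_0(x).\tag{2}
$$

**Proposition 2.1.** *The function $F$ in (2) is a differentiable link of smoothness $r$, and $F-F_0$ is $O(a)$ in the corresponding Hölder norm. There are $c,C>0$, depending only on $F_0,\beta,r,\Delta,a$, with the following property. Every connected graph with maximum degree at most $\Delta$ and*

$$
\Gamma_r(\mathcal G)\ge C\epsilon^{-2}\log^2N\,(\log\log N)^4\tag{3}
$$

*satisfies*

$$
W^*(\mathcal G,F)\ \ge\ c\,\frac{\Gamma_r(\mathcal G)}{\log N}\ \ge\ c\,\frac{(D/\epsilon)^{2/r}}{\log N}.
$$

See Appendix A for the proof.

The idea is to give each object a random value $\phi_v$ on a fine lattice, whose offset encodes a slowly varying potential $\psi_v$. The oscillation $\omega$ turns differences of offsets into differences of $\psi$. As a result, the qualities $\phi+\psi$ under $F$ produce nearly the same answers as the qualities $\phi$ under $F_0$. Those answers do not reveal the offsets, so they do not reveal $\psi$.

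**Remark 2.1.** The link (2) satisfies the assumptions of [1] and does not depend on $N$, $\mathcal G$, $\epsilon$ or $\delta$. If $r>2$, $F_0$ is the BTL link and $a$ is small, then $F$ is also strongly log-concave on $[-1,1]$, as assumed in [2].

## 3 Flow-based quality estimation

The LS estimate of $q_i-q_N$ pairs the electrical flow from $i$ to $N$ with the edge estimates $g(\widehat p_e)$, where $\widehat p_e$ is the empirical preference frequency. To match Proposition 2.1, we allow other flows and reduce the bias on each edge.

Extend $g$ to $\mathbb R$ by multiplying it by a Gevrey cutoff equal to 1 on $F([-1,1])$. Let $E_n$ be the error of the best uniform approximation of this extension on $[-1,2]$ by polynomials of degree $n$. Inversion preserves the regularity classes used here (see [18] for the Gevrey case). By Jackson's theorem [15], $E_n\le Cn^{-r}$ when $F$ has smoothness $r$, and $E_n\le C\exp(-n^c)$ when $F$ is Gevrey near $[-1,1]$.

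**Proposition 3.1.** *Let $F$ be any link, let $\mathcal G$ be $(R,L)$-routable, and let $n$ be an integer with $\sqrt W\le n\le W/2$. There is an estimator such that, with probability at least $1-\delta$,*

$$
\max_i|\widehat q_i-(q_i-q_N)|\le Ce^{Cn^2/W}\sqrt{\frac{R\log(N/\delta)}W}+4LE_n.\tag{4}
$$

**Proposition 3.2.** *Let $F$ be any link of smoothness $r\ge1$.*

*(i) Every connected graph has $W^*\le C\,\Gamma_r(\mathcal G)\log\frac N\delta$.*

*(ii) Fix $\epsilon,\delta$ and $\gamma>0$. If $\mathcal G$ is $(R,L)$-routable with $1\le R\le L^{2/r}N^{-\gamma}$, then $W^*=O(L^{2/r}/\log N)$ as $N\to\infty$.*

*(iii) Fix $\Delta$ and $\gamma>0$. If $\mathcal G$ has maximum degree at most $\Delta$ and Laplacian spectral gap at least $\gamma$, then $W^*\le C\epsilon^{-2}\log\frac N\delta$.*

Both propositions are proved in Appendix B.

### 3.1 Consequences for graph structure

The lower bounds in this subsection concern the link (2), with $\Delta$ at least the maximum degree.

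**Example 3.1 (admissible diameters).** Fix $\epsilon,\delta$. By Proposition 2.1, a bounded-degree family can have $W^*=O(\log N)$ only if

$$
D=O\big(\log^rN\,(\log\log N)^{2r}\big).
$$

In the other direction, random regular graphs of fixed degree at least 3 are expanders with high probability [17]. They have diameter $\Theta(\log N)$, and by Proposition 3.2(iii) they achieve the guarantee of [1] for every link. Taking $r=1$, we conclude that the largest diameter at which a bounded-degree family can keep that guarantee for all links lies between the orders $\log N$ and $\log N(\log\log N)^2$.

**Example 3.2 (shortest-path trees).** Shortest paths make every graph $(D,D)$-routable. Fix $\epsilon,\delta,\gamma>0$ and $1\le r<2$. Then every bounded-degree family with $D\ge N^\gamma$ has

$$
W^*=\Theta\big(D^{2/r}/\log N\big).
$$

The upper bound uses only a shortest-path tree, so all the other edges together save at most a constant factor in $W$.

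On that tree, the estimator of [1] is PAC with $W=O(D^2\epsilon^{-2}\log\frac N\delta)$, since every edge is then accurate to within $\epsilon/(2D)$. This argument simply adds the errors along a path. Yet for $r=1$, whenever (3) holds, no algorithm on the whole graph improves it by more than a factor $O(\log N\log\frac N\delta)$.

**Example 3.3 (grids).** Consider $\{1,\dots,m\}^k$ with $k\ge2$ fixed. We use the method of random paths [16]. Join $s$ and $t$ to a uniformly random node by monotone lattice paths that stay within distance $O(1)$ of straight segments, and average the resulting flows.

An edge at distance $\rho$ from $s$ lies on the path from $s$ with probability $O((1+\rho)^{1-k})$, and there are $O((1+\rho)^{k-1})$ such edges. The same holds for $t$. Hence the grid is $(R,O(m))$-routable, with $R=O(\log m)$ for $k=2$ and $R=O(1)$ for $k\ge3$. For every $r\ge1$ and fixed $\epsilon,\delta$, Propositions 2.1 and 3.2(ii) give

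$$
W^*=\Theta\big(N^{2/(kr)}/\log N\big).
$$

## 4 Arbitrary links on graphs of bounded resistance

The link (2) was designed to be difficult on all bounded-degree graphs. We now design one family of graphs that is difficult for all links with an interior failure of smoothness.

Let $m\ge2$ and $M=m^3$. Take $2M+1$ copies of the grid $\{1,\dots,m\}^3$, called layers $0,\dots,2M$. Join corresponding nodes of consecutive layers by paths of length two, and call their middle nodes *connectors*. The resulting graph $\mathcal B_m$ has $N=4M^2+M$ nodes and maximum degree at most 8.

It is $(O(1),O(M))$-routable. Indeed, spread the flow uniformly over a layer by averaging the flows of Example 3.3. Carry it along the $M$ parallel columns, which adds at most 4 to $\|f\|_2^2$, and then collect it. A connector needs one more edge.

**Proposition 4.1.** *Let $F$ be any link.*

*(i) If $F$ is $C^\infty$ near $[-1,1]$, then for fixed $\epsilon,\delta$ every family of bounded resistance has $W^*\le N^{o(1)}$. If $F$ is Gevrey near $[-1,1]$, then $W^*\le\log^{O(1)}N$.*

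*(ii) Let $\delta=1/4$. If $W^*(\mathcal B_m,F)\le N^{o(1)}$ for every fixed $\epsilon$, then $F$ is $C^\infty$ on $(-1,1)$. If $W^*(\mathcal B_m,F)\le\log^{O(1)}N$ for every fixed $\epsilon$, then $F$ is Gevrey on every compact subinterval of $(-1,1)$.*

See Appendix C for the proof.

For some familiar links we can identify the exponent. Call $F$ *piecewise analytic* if it consists of finitely many pieces, each of which extends analytically past its endpoints.

**Proposition 4.2.** *Let $r\ge2$ be an integer. Let $F$ be a piecewise analytic link of smoothness $r$ whose $r$-th derivative jumps at some point of $(-1,1)$. For fixed $\delta$ and sufficiently small fixed $\epsilon$,*

$$
N^{1/r-o(1)}\le W^*(\mathcal B_m,F)\le O\big(N^{1/r}/\log N\big).
$$

*The upper bound holds for every family with $O(N)$ edges and bounded resistance.*

See Appendix D for the proof.

**Example 4.1 (Thurstone models).** Suppose that a worker perceives each quality with independent additive noise. Proposition 4.2 gives the following values.

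| Noise | $F'(x)$ near $[-1,1]$ | $r$ | $W^*(\mathcal B_m,F)$ |
|---|---|---|---|
| Uniform, of width $b>1$ | $(b-\lvert x\rvert)/b^2$ | 2 | $N^{1/2-o(1)}$ |
| Centered exponential | $e^{-\lvert x\rvert}/2$ | 2 | $N^{1/2-o(1)}$ |
| Laplace | $(1+\lvert x\rvert)e^{-\lvert x\rvert}/4$ | 4 | $N^{1/4-o(1)}$ |

With Gaussian noise, polylogarithmic $W$ suffices on the same graphs, by Proposition 4.1(i).

## 5 Conclusions

The restriction to short routes in [1] reflects an information-theoretic obstruction, which persists when the link is known exactly. On bounded-degree graphs satisfying (3), the cost of a worst link of smoothness $r$ is $\Gamma_r$ up to logarithmic factors. Bounded resistance guarantees subpolynomial cost at every fixed accuracy only for links that are infinitely differentiable on $(-1,1)$.

Our lower bounds concern prescribed graphs with the same number of answers on every edge. They do not apply to the BTL link itself. We have not determined the exact logarithmic factors on a general graph, or the counterpart of $\Gamma_r$ for unbounded degrees.

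## Appendix A: Proof of Proposition 2.1

We start with the classical dithering identity [13].

**Lemma A.1.** *For each integer $K\ge1$ there are distributions $\pi_\vartheta$, $\vartheta\in\mathbb R$, supported on $(\mathbb Z+\vartheta)\cap[-K,K]$, whose first $K$ moments do not depend on $\vartheta$.*

**Proof.** Let $b$ be the density of a sum of $K+1$ independent uniform variables on $[-\frac12,\frac12]$. Put $\pi_\vartheta(x)=b(x)$ for $x\in\mathbb Z+\vartheta$.

The function $\vartheta\mapsto\sum_{x\in\mathbb Z+\vartheta}x^jb(x)$ is continuous and 1-periodic. Its $n$-th Fourier coefficient is a multiple of the $j$-th derivative of $(\sin(\pi z)/(\pi z))^{K+1}$ at $z=n$. This vanishes for $n\ne0$ and $j\le K$. The function therefore equals the constant $\int x^jb(x)\,dx$, which is 1 when $j=0$. ∎

**Step 1: the link.** The terms of $\omega$ with given $(i,\ell)$ have disjoint supports inside the window $[it_\ell-w_\ell,\,it_\ell+w_\ell]$. For $i>0$, this window lies in $(i\tau,(i+1)\tau)$, at distance at least $\tau/(4\Delta\ell)$ from $i\tau$. For $\ell'>\ell$ we have $t_\ell-t_{\ell'}\ge\tau/(4\Delta\ell^2)>2w_\ell$. Thus all windows are disjoint.

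Each term has Hölder norm $O(a)$ of order $r$, and by disjointness so does $\omega$. The function $\omega$ is odd, and is $C^\infty$ except possibly at the points $i\tau$. At those points its derivative is zero, because $\ell\lambda_\ell^r\to0$. Also $|\omega'|\le\frac12$ everywhere.

Hence $G(x)=x+\omega(x)$ has a differentiable inverse, whose Hölder norm on bounded intervals is bounded uniformly in $a$. The claims about $F=F_0\circ G^{-1}$ follow from $G^{-1}(x)-x=-\omega(G^{-1}(x))$.

**Step 2: the scale.** Write $\Gamma=\Gamma_r(\mathcal G)$ and suppose $W\le c\Gamma/\log N$, with $c$ small. Let $s,t$ attain the maximum in (1). They are not adjacent, since otherwise $\Gamma\le2\epsilon^{-2}$.

Let $\ell$ be the largest integer with $a\lambda_\ell^r\ge24(2/\Gamma)^{r/2}$, and set

$$
\lambda=\lambda_\ell,\qquad\eta=a\lambda^r,\qquad\sigma=3\sqrt{2/\Gamma},\qquad K=\lceil\log_2(8N)\rceil.
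$$

Then $\lambda=\Theta(\Gamma^{-1/2})$ and $w_\ell=\Theta(\log^{-2}\Gamma)$. By taking the constant in (3) large, we make both $\epsilon\sqrt\Gamma$ and $\sqrt\Gamma/\log^2\Gamma$ exceed any prescribed multiple of $\log N$. We may therefore assume that

$$
3K\lambda\le\min(w_\ell,\epsilon),\tag{5}
$$

and that $4K\lambda$ is smaller than any prescribed constant.

**Step 3: a potential.** Every unit flow from $s$ to $t$ makes one of the two terms in (1) at least $\Gamma/2$. Hence it satisfies

$$
\sigma\|f\|_2+\tfrac\eta8\|f\|_1\ge3\epsilon.
$$

The left side is the maximum of $\langle f,y\rangle$ over the compact convex set of vectors $y=y'+y''$ with $\|y'\|_2\le\sigma$ and $\|y''\|_\infty\le\eta/8$. By the minimax theorem, one such $y$ satisfies $\langle f,y\rangle\ge3\epsilon$ for all unit flows from $s$ to $t$.

Since any circulation can be added to $f$, this $y$ is orthogonal to all circulations. So $y=\nabla\psi$, with $\psi_t=0$ and $\psi_s\ge3\epsilon$.

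Call an edge *heavy* if $|\nabla\psi(e)|>\eta/4$. On a heavy edge, $|\nabla\psi(e)|\le2|y'_e|$. Therefore

$$
\sum_{e\text{ heavy}}|\nabla\psi(e)|^2\le4\sigma^2=72/\Gamma.\tag{6}
$$

Clip $\psi$ to $[0,3\epsilon]$. This increases no $|\nabla\psi(e)|$, so (6) still holds, and now $\psi_s=3\epsilon$.

**Step 4: two priors.** Choose a proper coloring $\chi$ of $\mathcal G$ with colors $0,\dots,\Delta$ and $\chi(s)=\chi(t)=0$. Greedy coloring provides one. For each sign, draw independent variables $\xi_v\sim\pi_{\pm\psi_v/\eta}$ and put

$$
\phi_v=\chi(v)t_\ell+\lambda\xi_v,\qquad q_v=\tfrac12+\phi_v\pm\psi_v.
$$

By (5), $\Delta t_\ell\le3/16$ and $\epsilon\le1/16$, all qualities lie in $[0,1]$. Also $|\phi_s-\phi_t|\le\epsilon$, so $\pm(q_s-q_t)\ge2\epsilon$.

Let $P_\pm$ be the resulting laws of the answers. A PAC algorithm identifies the sign with probability at least $3/4$, which requires

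$$
\mathrm{TV}(P_+,P_-)\ge\tfrac12.\tag{7}
$$

**Step 5: the answers depend almost only on $\phi$.** Let $\widetilde\beta$ be the 1-periodic extension of $\beta$. On an edge $(u,v)$,

$$
\phi_u-\phi_v=it_\ell+\lambda(\xi_u-\xi_v),\qquad1\le|i|\le\Delta,\qquad|\xi_u-\xi_v|\le2K.
$$

By (5), the integer nearest to $\xi_u-\xi_v$ is among the indices $j$ in the definition of $\omega$. Moreover, $\xi_u-\xi_v\equiv\pm(\psi_u-\psi_v)/\eta$ modulo 1. Thus

$$
\omega(\phi_u-\phi_v)=\pm\eta\,\widetilde\beta\Big(\frac{\psi_u-\psi_v}\eta\Big).
$$

If the edge is not heavy, this gives $G(\phi_u-\phi_v)=q_u-q_v$ exactly. If it is heavy, these two numbers differ by at most $2|\psi_u-\psi_v|$, since $|\widetilde\beta(x)|\le|x|$.

Let $Q_\pm$ be the laws obtained from the same priors when the edge probabilities are replaced by $F_0(\phi_u-\phi_v)=F(G(\phi_u-\phi_v))$. All probabilities are bounded away from 0 and 1, and $F$ is Lipschitz. By (6), the Kullback–Leibler divergence between the two models, given $\xi$, is at most $CW/\Gamma$. Pinsker's inequality and convexity give

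$$
\mathrm{TV}(P_\pm,Q_\pm)\le\tfrac18.\tag{8}
$$

**Step 6: the offsets cannot be detected.** Pass from $Q_+$ to $Q_-$ by changing the law of one $\xi_v$ at a time. By convexity, it suffices to bound each change with all other $\xi_u$ fixed.

At most $\Delta W$ answers $Y_i\in\{0,1\}$ depend on $x=\lambda\xi_v$. Orienting their edges away from $v$, their means are $p_i(x)=F_0(d_i+x)$ with $|d_i|\le\frac14$. Their likelihood ratio relative to $x=0$ is

$$
\Lambda(x)=\prod_i\big(1+(p_i(x)-p_i(0))Z_i\big),\qquad Z_i=\frac{Y_i-p_i(0)}{p_i(0)(1-p_i(0))}.
$$

Under $x=0$, the $Z_i$ are independent, centered and bounded. Since $F_0$ is analytic, $\Lambda$ extends holomorphically to $|x|\le4K\lambda$. On this disc,

$$
\mathbb E_0|\Lambda(x)|^2\le\exp(CWK^2\lambda^2)\le4^K,
$$

because $WK\lambda^2=O(W\log N/\Gamma)$ is small.

Write $\Lambda(x)=\sum_jA_jx^j$. Cauchy's formula gives $\mathbb E_0|A_j|\le2^K(4K\lambda)^{-j}$. The two laws of $x$ are supported on $[-K\lambda,K\lambda]$ and share their first $K$ moments. One change therefore costs at most

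$$
\sum_{j>K}(K\lambda)^j\,\mathbb E_0|A_j|\le2^K\sum_{j>K}4^{-j}\le2^{-K}
$$

in total variation. So $\mathrm{TV}(Q_+,Q_-)\le N2^{-K}\le\frac18$. With (8), this gives $\mathrm{TV}(P_+,P_-)\le\frac38$, contradicting (7).

Finally, $\Gamma\ge(D/\epsilon)^{2/r}$, because the $\ell_1$ norm of a unit flow is at least the distance between its ends. ∎

## Appendix B: Proofs of Propositions 3.1 and 3.2

Say that $X$ has *scale* $s$ if $\mathbb Ee^{z(X-\mathbb EX)}\le e^{z^2s^2/2}$ for all real $z$. Scales add under arbitrary sums, and their squares add under independent sums.

**Lemma B.1.** *Let $\sqrt W\le n\le W/2$. There is a function $\widehat d^{(n)}$ of $W$ independent Bernoulli$(p)$ variables which, for every $p\in F([-1,1])$, satisfies $|\mathbb E\widehat d^{(n)}-g(p)|\le4E_n$ and has scale $Ce^{Cn^2/W}/\sqrt W$.*

**Proof.** The de la Vallée Poussin operator [15] is a convolution of norm at most 3. It fixes trigonometric polynomials of degree at most $n$, and its output has degree less than $2n$. Apply it to the even Lipschitz function $\vartheta\mapsto g(\frac12+\frac32\cos\vartheta)$. This gives an algebraic polynomial $P$ of degree less than $2n$, with $|P-g|\le4E_n$ on $[-1,2]$. Since convolution commutes with differentiation, also $|P'|\le C$ on $[-\frac12,\frac32]$.

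The Bernstein–Walsh growth inequality then gives $|P'(z)|\le Ce^{Cn|z-u|}$ for $u\in[0,1]$ and $z\in\mathbb C$. Cauchy's estimate on a circle of radius $(j-1)/n$ yields $|P^{(j)}(u)|\le C(Cn)^{j-1}$ for $j\ge2$.

Let $Y$ be the vector of answers and let $e_j$ be the elementary symmetric polynomials. Define

$$
\widehat d^{(n)}=\sum_{j<2n}\frac{P^{(j)}(u)}{j!}\,\frac{e_j(Y-u\mathbf1)}{\binom Wj}.
$$

This does not depend on $u$, because it is the unique symmetric multi-affine polynomial in $Y$ whose restriction to the diagonal is $P$. Taking $u=p$ shows that its mean is $P(p)$.

Now take $u=\overline Y$, the sample mean, and put $z=Y-\overline Y\mathbf1$. Then $\sum_i z_i=0$ and $\sum_i z_i^2\le W/4$. The inequality $|1+\zeta|^2\le\exp(2\operatorname{Re}\zeta+|\zeta|^2)$ gives

$$
\Big|\prod_i(1+wz_i)\Big|\le e^{|w|^2W/8}\qquad(w\in\mathbb C).
$$

Cauchy's estimate at $|w|^2=4j/W$ gives $|e_j(z)|\le(W/j)^{j/2}$. Using $e_1(z)=0$, $\binom Wj\ge(W/j)^j$ and $j^j\le e^jj!$, we obtain

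$$
|\widehat d^{(n)}-P(\overline Y)|\le\frac Cn\sum_{j\ge2}\frac{(Cn/\sqrt W)^j}{\sqrt{j!}}\le\frac{Ce^{Cn^2/W}}{\sqrt W}.
$$

Hoeffding's lemma bounds the scale of this difference. The term $P(\overline Y)$ has bounded differences $C/W$, and hence scale $C/\sqrt W$. ∎

**Proof of Proposition 3.1.** Apply Lemma B.1 on every edge. Put $\widehat q_i=\langle f,\widehat d^{(n)}\rangle$, where $f$ is the given flow from $i$ to $N$. The bias is at most $4LE_n$, and the scale is at most $Ce^{Cn^2/W}\sqrt{R/W}$. A union bound over $i$ gives (4). ∎

**Proof of Proposition 3.2.** Sorting the $\widehat q_i$ is PAC once all errors are at most $\epsilon/2$ with probability at least $1-\delta$.

(i) By (1), the graph is $(\epsilon^2\Gamma_r,\,\epsilon\Gamma_r^{r/2})$-routable. Use (4) with $n=\lceil\sqrt W\rceil$ and $E_n\le Cn^{-r}$.

(ii) Take $W=\lceil AL^{2/r}/\log N\rceil$ and $n=\lceil\sqrt{\kappa W\log N}\rceil$. Since $L^{2/r}\ge N^\gamma$, this $n$ is admissible for large $N$. Choose the constant $\kappa>0$ so that $e^{Cn^2/W}\le N^{\gamma/4}$. The first term of (4) is then $O(N^{-\gamma/4}\log N)$. The second is at most $C(\kappa A)^{-r/2}$, which is below $\epsilon/4$ for a large constant $A$.

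(iii) Let $\mathbf L$ be the Laplacian, and put $\mathbf P=\mathbf I-\mathbf L/(2\Delta)$ and $\varrho=1-\gamma/(2\Delta)$. The electrical flow from $i$ to $N$ is $\sum_{h\ge0}f_h$, where

$$
f_h=\frac1{2\Delta}\nabla\mathbf P^h(\mathbf e_i-\mathbf e_N),\qquad\|f_h\|_2\le\varrho^h,\qquad\|f_h\|_1\le\min\big(1,\sqrt{\Delta N}\varrho^h\big).
$$

Choose $H=O(\log N)$ with $\sum_{h>H}\|f_h\|_1\le1$. For a small constant $\kappa>0$, put

$$
n_h=\Big\lceil\sqrt{W(1+\kappa\min(h,H))}\Big\rceil,\qquad\widehat q_i=\sum_h\langle f_h,\widehat d^{(n_h)}\rangle.
$$

These degrees are admissible when $W\ge C\log N$. By Lemma B.1, the scale of $\widehat q_i$ is at most

$$
\frac C{\sqrt W}\sum_h\varrho^he^{C\kappa h}\le\frac C{\sqrt W}.
$$

Since $E_n\le C/n$, its bias is at most

$$
\frac C{\sqrt W}\Big(1+\sum_{h\le H}(1+\kappa h)^{-1/2}\Big)\le C\sqrt{\frac{\log N}W}.
$$

A union bound completes the proof. ∎

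## Appendix C: Proof of Proposition 4.1

For (i), electrical flows have $\|f\|_2=O(1)$, and hence $\|f\|_1=O(N)$. Apply (4) with $n=\lceil\sqrt W\rceil$ and the stated bounds on $E_n$.

For (ii), we first show that a successful algorithm yields a polynomial separating two nearby curves. Fix $0<\kappa<\frac14$ and $\epsilon\le\kappa/8$. Put

$$
J=F([-1+3\kappa,\,1-3\kappa]),\qquad h_\theta(p)=F(g(p)+\theta),\qquad\eta=\frac{2\epsilon}M,\qquad\sigma=W^{-1/2}.
$$

**Lemma C.1.** *Suppose that $W\ge W^*(\mathcal B_m,F)$ and $\eta\le\sigma\le c$, for a small constant $c$. Let $p_0\in J$, $\theta\in[0,\kappa]$ and $y_0=h_\theta(p_0)$. There is a real polynomial $\Psi(p,y)$ such that $|\Psi|\le C$ for complex $|p-p_0|,|y-y_0|\le\sigma$, and*

$$
\Psi(p,h_\theta(p))\le-\eta,\qquad\Psi(p,h_{\theta+\eta}(p))\ge\eta\tag{9}
$$

*for real $|p-p_0|\le\sigma$. The constants do not depend on $m,W,p_0,\theta$.*

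**Proof.** Take arbitrary distributions $\mu_0,\mu_1$ on $[p_0-\sigma,p_0+\sigma]$. We define two hypotheses, each with constant quality within every layer.

In the first, each odd layer lies $\theta$ below its predecessor and $\theta+\eta$ below its successor. In the second, these two gaps are exchanged. The quality of the last layer minus that of the first is then $2\epsilon$ or $-2\epsilon$.

Each connector independently draws $p$ from $\mu_0$ if its two layers have gap $\theta$, and from $\mu_1$ otherwise. Its quality is that of its even layer plus $g(p)$.

Relative to layer 0, every quality is within $2\epsilon+\eta+C\sigma\le\kappa$ of one of the numbers $0$, $-\theta$, $g(p_0)$. These three numbers span at most $1-2\kappa$. A common shift therefore places all qualities in $[0,1]$.

Let $P_{p,y}$ be the joint law of $W$ Bernoulli$(p)$ and $W$ Bernoulli$(y)$ variables, all independent. The answers at a connector have one of the laws

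$$
P_0=\int P_{p,h_\theta(p)}\,d\mu_0(p),\qquad P_1=\int P_{p,h_{\theta+\eta}(p)}\,d\mu_1(p).
$$

Answers within layers are fair coins under both hypotheses. The squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is subadditive on products and is at least $\mathrm{TV}^2$. Since there are $2M^2$ connectors, the PAC property gives

$$
2M^2H^2(P_0,P_1)\ge\tfrac14.
$$

Take likelihood ratios, expectations and norms with respect to $P_{p_0,y_0}$. The ratio $\Lambda_{p,y}$ is a product of $2W$ independent factors $1+zZ$. Here $Z$ is bounded and centered, and $z$ is $p-p_0$ or $y-y_0$. For complex $z=O(\sigma)$, both $\mathbb E|1+zZ|^4$ and $\mathbb E|1+zZ|^{-2}$ are $1+O(\sigma^2)$. In this range, therefore,

$$
\|\Lambda_{p,y}\|_4\le C,\qquad\|1/\Lambda_{p,y}\|_2\le C.
$$

By convexity, the ratios $\Lambda_0,\Lambda_1$ of $P_0,P_1$ obey the same bounds. Cauchy–Schwarz gives

$$
\frac1{8M^2}\le\mathbb E\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\le C\|\Lambda_1-\Lambda_0\|_4^2.
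$$

As $\mu_0,\mu_1$ vary, $\Lambda_0$ and $\Lambda_1$ thus range over two compact convex sets at $L^4$ distance at least $c\eta$. By Hahn–Banach, some real $\varphi$ with $\|\varphi\|_{4/3}\le C$ satisfies $\mathbb E\varphi\Lambda_1-\mathbb E\varphi\Lambda_0\ge2\eta$ for all $\mu_0,\mu_1$.

Set $\Psi(p,y)=\mathbb E\varphi\Lambda_{p,y}-b$, where $b$ is the midpoint of $\max\mathbb E\varphi\Lambda_0$ and $\min\mathbb E\varphi\Lambda_1$. Point masses give (9), and Hölder's inequality gives $|\Psi|\le C$. ∎

Now take $m=2^n$ and

$$
W=W_n=n+\max_{1\le j\le n}W^*(\mathcal B_{2^j},F).
$$

Under the two assumptions of (ii), $W_n$ is $2^{o(n)}$ or $n^{O(1)}$, respectively. In both cases $\eta=2\epsilon8^{-n}=o(\sigma^3)$, so the lemma applies for large $n$. All bounds below are uniform in $p_0$ and $\theta$.

**Step 1: local holomorphic approximation.** By (9), $\Psi(p_0,\cdot)$ rises from at most $-\eta$ to at least $\eta$ on an interval of length $O(\eta)$ starting at $y_0$. That interval contains a zero $y_1$, and a point where $\partial_y\Psi\ge c$.

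On the polydisc of radius $\sigma/2$, Cauchy's estimates bound the first derivatives of $\Psi$ by $C/\sigma$ and the second by $C/\sigma^2$. Hence $\alpha=\partial_y\Psi(p_0,y_1)\ge c$. For suitable constants $c_1,c_2>0$ and $\rho=c_2\sigma^3$, we also have

$$
|\partial_y\Psi(p,y)-\alpha|\le\frac\alpha2,\qquad|\Psi(p,y_1)|\le\frac{\alpha c_1\sigma^2}2
$$

for complex $|p-p_0|\le\rho$ and $|y-y_1|\le c_1\sigma^2$.

Thus $y\mapsto y-\Psi(p,y)/\alpha$ is a contraction of the disc $|y-y_1|\le c_1\sigma^2$ into itself. Its fixed point $\zeta(p)$ is holomorphic in $p$, satisfies $|\zeta|\le2$, and is the only zero of $\Psi(p,\cdot)$ in that disc.

For real $|p-p_0|\le\rho$, the interval $[h_\theta(p),h_{\theta+\eta}(p)]$ lies in the disc and contains a zero by (9). Consequently

$$
|\zeta(p)-h_\theta(p)|\le C8^{-n}.\tag{10}
$$

**Step 2: regularity of $h_\theta$.** Let $\chi$ be a cutoff supported in the interior of $J$, equal to 1 on $J'=F([-1+4\kappa,1-4\kappa])$, with $|\chi^{(j)}|\le C^{j+1}(j!)^2$. Put $u=\chi h_\theta$, and let $\mathsf T_t$ denote translation by $t$.

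Cauchy's estimates and the Leibniz rule give $|(\chi\zeta)^{(n)}|\le(Cn^2/\rho)^n$ at real points within $\rho/2$ of $p_0$. Together with (10), this shows that for $0<t\le c\rho/n^2$,

$$
|(\mathsf T_t-1)^nu(p_0)|\le C2^n8^{-n}+(Cn^2t/\rho)^n\le C4^{-n}.
$$

For large $n$, the left side vanishes when $p_0\notin J$. Taking Fourier transforms with $t=\pi/|\xi|$, we find

$$
|\widehat u(\xi)|\le C8^{-n}\qquad\text{whenever }|\xi|\ge Cn^2W_n^{3/2}.
$$

If $W_n=2^{o(n)}$, then for any fixed $A$ and all large $|\xi|$ we may take $n=\lceil A\log_2|\xi|\rceil$. So $\widehat u$ decays faster than every power, and $h_\theta$ is $C^\infty$ on $J'$.

If $W_n=n^{O(1)}$, we may take $n=\lfloor|\xi|^c\rfloor$. So $|\widehat u(\xi)|\le C\exp(-|\xi|^c)$, and $h_\theta$ is Gevrey on $J'$. In both cases the derivative bounds are uniform in $\theta\in[0,\kappa]$.

**Step 3: regularity of $F$.** Let $\nu$ be a Gevrey probability density supported in $[0,\kappa]$. For $|x|\le1-3\kappa$, put

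$$
\widetilde F(x)=\int F(x+\theta)\nu(\theta)\,d\theta.
$$

This function is Gevrey, and $\widetilde F'\ge c$. By Step 2, $\widetilde F\circ g=\int h_\theta\,\nu(\theta)\,d\theta$ is $C^\infty$, respectively Gevrey, on $J'$.

Both classes are closed under composition, and under inversion when the derivative does not vanish [18]. So $g$ belongs to the same class on $J'$. Since $F$ is Lipschitz, $g'\ge c$, and therefore $F$ belongs to that class on $[-1+4\kappa,1-4\kappa]$. As $\kappa$ is arbitrary, (ii) follows. ∎

## Appendix D: Proof of Proposition 4.2

With $O(N)$ edges and bounded resistance, electrical flows and Cauchy–Schwarz show that the graph is $(O(1),O(\sqrt N))$-routable. Proposition 3.2(ii) gives the upper bound.

For the lower bound, let $F^{(r)}$ jump at $x_0$. Choose $0<\kappa<\frac14$ with $|x_0|\le1-3\kappa$, and fix $\epsilon\le\kappa/8$. Choose $\theta\in(0,\kappa]$ such that $F$ is analytic at $x_0+\theta$.

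Fix $0<\gamma<1/r$, and suppose that $W=\lfloor M^{2/r-2\gamma}\rfloor$ suffices on $\mathcal B_m$ for arbitrarily large $m$. Then $\sigma=\Theta(M^{\gamma-1/r})$ and $\eta=\Theta(1/M)$. Lemma C.1 applies at $p_0=F(x_0)$ and provides a polynomial $\Psi$.

Let $g_-$ be the analytic continuation of $g$ from the left of $p_0$, and put

$$
v(u)=g(p_0+u)-g_-(p_0+u).
$$

The two branches of $F$ first differ at order $r$, and so do their inverses. Hence, near zero, $v(u)=0$ for $u\le0$ and $cu^r\le|v(u)|\le Cu^r$ for $u>0$.

The function

$$
\Phi(u,y)=\Psi\big(p_0+u,\ F(\theta+g_-(p_0+u)+y)\big)
$$

is holomorphic and bounded for $|u|,|y|\le c\sigma$. For real $u$ in this range, (9) reads

$$
\Phi(u,v(u))\le-\eta,\qquad\Phi(u,v(u)+\eta)\ge\eta.
$$

Let $k=\lceil1/\gamma\rceil$. Let $A$ and $B$ be the Taylor polynomials of degree $k$, at $u=0$, of $\Phi(u,0)$ and $\partial_y\Phi(u,0)$. Put $u_0=T\eta^{1/r}$, where the constant $T$ is chosen below. For $|u|\le u_0$ and $y=O(\eta)$, Cauchy's estimates give

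$$
\Phi(u,y)-A(u)-B(u)y=O\Big((u_0/\sigma)^{k+1}+\eta^2/\sigma^2\Big)=o(\eta).
$$

The last step uses $u_0/\sigma=O(M^{-\gamma})$ and $r\ge2$.

For large $m$, it follows that $A+Bv<0<A+Bv+B\eta$ on $[-u_0,u_0]$. In particular $B>0$ there. Writing $b=\max_{[-u_0,u_0]}B$, we get

$$
|A+Bv|\le b\eta\qquad\text{on }[-u_0,u_0].\tag{11}
$$

For a polynomial of degree at most $k$, the supremum norm on $[-u_0,u_0]$ is at most $C_k$ times its supremum norm on either $[-u_0,0]$ or $[u_0/2,u_0]$. We use this twice.

First, $v=0$ on $[-u_0,0]$, so (11) gives $|A|\le C_kb\eta$ on the whole interval. Second, $|v|\ge cT^r\eta$ on $[u_0/2,u_0]$, so (11) gives $B\le Cb/T^r$ there. Hence

$$
b\le C'b/T^r,
$$

with $C'$ independent of $T$ and $m$. Choosing $T^r>C'$ gives a contradiction.

Thus $W^*(\mathcal B_m,F)>M^{2/r-2\gamma}$ for all large $m$. Since $N=\Theta(M^2)$ and $\gamma$ is arbitrary, $W^*(\mathcal B_m,F)\ge N^{1/r-o(1)}$. ∎
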